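# A Logarithmic-Integral Law for Mode Recovery in the Reverse-BSDE Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reverse-BSDE diffusion sampler draws from an unnormalized density by solving a coupled forward-backward stochastic differential equation (FBSDE) with a quadratic generator. We ask how many rounds of simulation and refitting, that is, Picard steps for this FBSDE, are needed to recover a mode that the current sampler underweights by a factor $e^{-K}$. The answer is $\operatorname{li}(K)+O(\log^2K)$, where $\operatorname{li}$ is the logarithmic integral. This number does not depend on the target, the dimension, the shape of the mode or the noise schedule. Recovery occurs within a bounded window of steps, after which the error decays doubly exponentially. Reducing the step size from $1$ to $K^{-\kappa}$, with $\kappa<1$, multiplies the count asymptotically by only $1/(1-\kappa)$. For more general initializations we prove upper and lower bounds, which agree up to a logarithmic factor for a mixture of two Gaussians.

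## 1 Introduction

Diffusion samplers transport Gaussian noise to a target distribution along a time-reversed stochastic differential equation [2, 3]. When only an unnormalized density is available, their drift is often trained on trajectories produced by the sampler itself. A mode that has been lost then appears in very few training trajectories, and it is not obvious that further training will bring it back.

Batista, Gonçalves, Saporito and Targino [1] write the reverse diffusion as a coupled FBSDE in which the target enters only through the terminal condition $\log\pi(X_T)$. Their formulation suggests a simple procedure: freeze the control, simulate the forward equation, solve the resulting linear backward equation, and repeat. They set Picard schemes aside because the available theory, such as [4], does not cover a strongly coupled system with a quadratic generator. They also avoid the exponential transform, preferring to work with the log-density.

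Here we determine the cost of that preference when a mode has been lost. Suppose that the current control is exact except that the weight of a set $A$ is too small by a factor $e^{-K}$. Exponential reweighting would correct this at once. We show that when the deficit is $e^{-g}$, a Picard step multiplies the weight by about $1+g$ instead of $e^g$. The number of steps needed is therefore close to
$$\operatorname{li}(K)=\int_2^K\frac{dg}{\log g}\sim\frac K{\log K}.$$

For this FBSDE, Picard iteration coincides with Howard's policy iteration, and hence with Newton's method [5, 6]. The convergence results we know for policy iteration on diffusions are upper bounds with problem-dependent constants; see Section 2.1. They do not identify the step at which fast convergence begins, which is what matters for a lost mode.

Our main contributions are Theorems 1 and 2. The first reduces the iteration, for every target and every set $A$, to one universal sequence. The second locates the recovery time, bounds the transition window, and gives the dependence on the step size. Theorems 3 and 4 treat mixtures and more general initializations. All results concern continuous time and exact solution of each linear equation. They count rounds of refitting, not evaluations of $\pi$.

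## 2 Reverse diffusions

Let $\pi$ be a positive integrable function on $\mathbb R^n$, let $p_0=\pi/\int\pi$, and let $\gamma$ be the standard Gaussian density. Fix a continuous $\beta:[0,T]\to(0,\infty)$ and put $\bar\beta(t)=\beta(T-t)$ and $T_\beta=\frac12\int_0^T\beta^2$. Let $p(t,\cdot)$ be the density at time $t$ of the noising process
$$d\mathcal X_t=-\tfrac12\beta^2(t)\mathcal X_t\,dt+\beta(t)\,dW_t,\qquad \mathcal X_0\sim p_0.$$
The FBSDE of [1] is
$$
\begin{cases}
dX_t=\big(\tfrac12\bar\beta^2(t)X_t+\bar\beta(t)Z_t\big)dt+\bar\beta(t)\,dW_t,\\
dY_t=\tfrac12|Z_t|^2dt+Z_t\cdot dW_t,\qquad Y_T=\log\pi(X_T).
\end{cases}\tag{1}
$$
It is solved by $Z^\star_t=\bar\beta(t)\nabla\log p(T-t,X_t)$. With this control, $X_0\sim p(T,\cdot)$ gives $X_T\sim p_0$.

We solve the forward equation weakly. For a control $Z$, let $P^Z_x$ be the law of $X$ started at $x$, and let $W^Z$ be the driving Brownian motion; see Appendix A. The subscript $x$ is usually omitted.

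To describe a sampler that has missed part of the target, we take a function $\tilde\pi\le\pi$, with normalization $\tilde p_0$ and noised densities $\tilde p(t,\cdot)$. The initial control is
$$Z^0_t=\bar\beta(t)\nabla\log\tilde p(T-t,X_t).$$
The following assumptions hold throughout.

**Assumption 1 (Finite relative entropy).** $\operatorname{KL}(p_0\|\gamma)<\infty$.

**Assumption 2 (Initialization).** $\tilde\pi$ is Borel, $0<\tilde\pi\le\pi$, and $\int p_0\log(\pi/\tilde\pi)<\infty$.

*Remark 1.* No smoothness or isoperimetry is assumed. As in [1], the practical sampler starts from $\gamma$. For a density $q$ we write
$$\iota(q)=e^{-T_\beta}\sqrt{\operatorname{KL}(q\|\gamma)/2}.$$
By entropy decay for the Ornstein–Uhlenbeck semigroup and Pinsker's inequality, $\iota(q)$ bounds the total variation distance between $\gamma$ and the time-$T$ noising of $q$.

### 2.1 Other approaches

Kerimkulov, Šiška and Szpruch [7] use BSDEs to prove geometric convergence of policy iteration under boundedness and Lipschitz assumptions. Possamaï and Tangpi [8] treat a non-Markovian variant. Ma, Wang and Zhang [9] obtain a bound $C_T\eta^{2^k}$, with $\eta<1$, for entropy-regularized problems with bounded smooth data. Gomes, Guo, Kim, Tran and Zhang [10] prove global geometric and local quadratic convergence for viscous Hamilton–Jacobi equations. Cho and Kim [11] give a sufficient iteration count for a discretized problem, without a matching lower bound. Worst-case lower bounds are known for specially constructed finite decision processes [12]. We are not aware of an earlier sharp count of the kind proved here.

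The insensitivity of scores to the weights of separated modes is discussed in [13]. Regression on frozen trajectories also underlies adjoint matching [14]. Entropic mirror descent with step $\alpha$ is a form of tempering [15] and would multiply the deficit $g$ by $1-\alpha$ at each step, but it requires exponential reweighting.

## 3 Picard iteration and mode recovery

Fix a step size $\alpha\in(0,1]$. Given $Z^k$, write $P^k$, $E^k$ and $W^k$ for the associated law, expectation and Brownian motion. Freezing $Z^k$ in both drifts of (1) leaves the linear BSDE
$$d\hat Y^k_t=\tfrac12|Z^k_t|^2dt+\hat Z^k_t\cdot dW^k_t,\qquad \hat Y^k_T=\log\pi(X_T).\tag{2}$$
We solve it by conditional expectation and martingale representation, and set
$$Z^{k+1}=(1-\alpha)Z^k+\alpha\hat Z^k.\tag{3}$$
Plain Picard iteration is the case $\alpha=1$. In the terminology of [1], solving (2) amounts to minimizing the continuous-time pathwise residual with the trajectories and the quadratic term held fixed. Lemma 1 below shows that every step is well defined without clipping.

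Let $\nu_k$ be the law of $X_T$ under the control $Z^k$ when $X_0\sim\gamma$. We can now state the first main result.

**Theorem 1 (Universality).** *For every $K>0$ and $\alpha\in(0,1]$ there are functions $h_k:[0,1]\to[0,1]$ and numbers $g_k\ge0$, depending only on $K$, $\alpha$ and $k$, such that $g_0=K$,*
$$g_{k+1}=g_k-\log(1+\alpha\theta_kg_k),\qquad \max\{\tfrac12,e^{-g_k}\}\le\theta_k\le2,\tag{4}$$
*and the following holds. Let $n$, $T$, $\beta$ and $\pi$ be arbitrary, let $A$ be a Borel set with $0<p_0(A)<1$, and take $\tilde\pi=e^{-K\mathbf 1_A}\pi$.*

*(a) For every $x$ we have $P^k_x(X_T\in A)=h_k\big(P^0_x(X_T\in A)\big)$. If $Q=P^\star_x(X_T\in A)/P^\star_x(X_T\notin A)$ denotes the correct odds, then*
$$\frac{e^{-g_k}Q}{1+e^{-g_k}Q}\le P^k_x(X_T\in A)\le2e^{-g_k}Q.$$

*(b) For every $x$,*
$$\frac{dP^k_x}{dP^\star_x}\le e^{g_k},\qquad E^\star_x\int_0^T|Z^k_t-Z^\star_t|^2dt\le2(e^{g_k}-1-g_k).$$

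*(c) The Gaussian-initialized sampler satisfies*
$$\nu_k(A)\le2e^{-g_k}\frac{p_0(A)}{p_0(A^c)}+\iota(\tilde p_0),\qquad \operatorname{TV}(\nu_k,p_0)\le g_k+\iota(p_0).$$

Thus $g_k$ is the logarithmic deficit of the mode after $k$ steps. Part (b) bounds the quantity $\varepsilon_Z^2$ in the error decomposition of [1], uniformly in $T$. Since $\tilde p_0\le p_0/p_0(A^c)$, both initialization terms in (c) tend to zero as $T_\beta\to\infty$, uniformly in $K$.

Define the recovery time $k_\star=\min\{k:g_k\le\frac13\}$.

**Theorem 2 (Recovery time).** *Let $K\ge3$.*

*(a) If $\alpha=1$, then, with an absolute implied constant,*
$$k_\star=\operatorname{li}(K)+O(\log^2K).$$
*Moreover,*
$$e^{-g_{k_\star-j}}\le\frac{14^j}{j!}\quad(0\le j\le k_\star),\qquad g_{k_\star+j}\le2^{-2^j}\quad(j\ge0).$$

*(b) If $\alpha=K^{-\kappa}$ with $\kappa\in[0,1)$ fixed, then*
$$k_\star\sim\frac{K}{(1-\kappa)\log K}\qquad\text{as }K\to\infty.$$

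*(c) For every $\alpha\in(0,1]$,*
$$\frac{\Psi}{12}\le k_\star\le2\Psi+1,\qquad\text{where }\Psi=\int_{1/3}^K\frac{dg}{\log(1+\alpha g)}.$$

Part (a) is a cutoff with a window that does not grow with $K$. Up to the initialization error, the mode is essentially absent a bounded number of steps before $k_\star$, and the sampler is essentially exact a bounded number of steps afterwards.

*Remark 2.* For $\alpha\le1/K$, part (c) gives $k_\star\asymp\alpha^{-1}\log K$, the same order as tempering. For larger steps the benefit saturates: by (b), the step $K^{-1/2}$ needs asymptotically only twice as many rounds as the step $1$. The proof of (4) also allows $\alpha$ to vary with $k$. Hence no schedule in $(0,1]$ has a recovery time below $(K-\frac13)/\log(1+2K)$.

The proofs rest on two observations. Every iterate is determined by a function of the single martingale $P^0(X_T\in A\mid\mathcal F_t)$. This function stays concave, while its exponential stays convex. Appendix B studies the resulting scalar iteration, and Appendix C proves the theorems.

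## 4 General initializations

### 4.1 Well-separated mixtures

In Theorem 1 the weight changes abruptly at the boundary of $A$. The same law governs a wrong mixture weight when the components overlap little.

**Theorem 3 (Mixture weights).** *For all $K,\alpha,k$ and $\varepsilon>0$ there is $\omega>0$, depending only on these four numbers, with the following property. Let $\pi_1,\pi_2\ge0$ and*
$$\pi=\pi_1+\pi_2,\qquad\tilde\pi=\pi_1+e^{-K}\pi_2,\qquad\int\min(\pi_1,\pi_2)\le\omega\int\pi.$$
*Put $A=\{\pi_2>\pi_1\}$ and $\pi'=e^{K\mathbf 1_A}\tilde\pi$. Let $p_0'$ and $\nu'_k$ be the normalized target and the $k$th sampler for the pair $(\pi',\tilde\pi)$. Then*
$$\operatorname{TV}(p_0,p_0')\le\varepsilon,\qquad\operatorname{TV}(\nu_k,\nu_k')\le\varepsilon+2\iota(\tilde p_0).$$

The pair $(\pi',\tilde\pi)$ has the form treated in Theorem 1. We give no explicit value of $\omega$.

### 4.2 Bounds without separation

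**Theorem 4 (Arbitrary initial part).** *Let $\tilde\pi$ be any function satisfying Assumption 2.*

*(a) For every $K\ge0$,*
$$\operatorname{TV}(\nu_k,p_0)\le e^{K-\alpha k}+p_0(\pi>e^K\tilde\pi)+\iota(p_0).$$

*(b) Let $\lambda=\int\tilde\pi/\int\pi$, and let $\delta\in(0,1]$ satisfy $\int\tilde p_0\log(\pi/\tilde\pi)\le\delta$. Then*
$$\operatorname{TV}(\nu_k,\tilde p_0)\le10\,\delta\Big(e\log\frac e{\lambda\delta}\Big)^k+\iota(\tilde p_0).$$

### 4.3 Examples

*Lipschitz scores.* If $\nabla\log\pi$ is $L$-Lipschitz, take
$$\tilde\pi(y)=\pi(0)\exp\big(\nabla\log\pi(0)\cdot y-\tfrac L2|y|^2\big).$$
Then $Z^0$ is an explicit affine control and $0\le\log(\pi/\tilde\pi)\le L|y|^2$. Assumption 2 holds because Assumption 1 implies a finite second moment. For every $r>0$, Theorem 4(a) gives
$$\operatorname{TV}(\nu_k,p_0)\le e^{Lr^2-\alpha k}+p_0(|y|>r)+\iota(p_0).$$
So Picard iteration for (1) needs neither weak coupling nor a short horizon.

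*Two Gaussians.* Let $\pi=\frac12N(0,I_n)+\frac12N(\mu,I_n)$ with $|\mu|=R\ge3$. Take $\tilde\pi=\gamma/2$, so that $Z^0=-\bar\beta X$. The inequality $\log(1+y)\le\sqrt y$ shows that $\delta=e^{-R^2/8}$ is allowed in Theorem 4(b). Hence, for every $T$,
$$\operatorname{TV}(\nu_k,\gamma)\le10\,e^{-R^2/8}R^{2k}.$$
As $R\to\infty$, the second mode is therefore absent for $(1-o(1))R^2/(16\log R)$ steps. Conversely, take $\alpha=1$ and $K=R^2/2+R^{3/2}$ in Theorem 4(a). If $Re^{-T_\beta}\to0$, then $(1+o(1))R^2/2$ steps suffice.

## 5 Conclusion

Picard iteration for the reverse BSDE recovers a mode underweighted by $e^{-K}$ in $\operatorname{li}(K)+O(\log^2K)$ steps, whatever the target. Until shortly before that time the samples show almost no sign of the mode, so an apparently stable output does not indicate convergence.

The sharp law is proved for one reweighted set and for two sufficiently separated components. For several unequal deficits, and for the Gaussian start of Section 4.3, the sharp count remains open. So does the effect of solving (2) with finitely many trajectories.

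## Appendix A. Change of measure

We work on $C([0,T];\mathbb R^n)$ with the completed natural filtration. Let $P^\gamma$ be the law of $dX=-\frac12\bar\beta^2X\,dt+\bar\beta\,dB$ with $X_0=x$. A *control* is a predictable $Z$ with $\int_0^T|Z|^2dt<\infty$ a.s., such that the stochastic exponential of $\int(Z+\bar\beta X)\cdot dB$ is a martingale. This exponential is the density of $P^Z$.

We use two standard facts [16, 17]. Every $P^Z$-martingale is a constant plus a stochastic integral with respect to $W^Z$. Also,
$$\operatorname{KL}(P^Z\|P^{Z'})=\tfrac12E^Z\int_0^T|Z-Z'|^2dt\in[0,\infty].\tag{5}$$
For random $X_0$ the same constructions are made conditionally on $\mathcal F_0=\sigma(X_0)$.

Reversibility of the Ornstein–Uhlenbeck kernel gives
$$E^\gamma[(p_0/\gamma)(X_T)\mid\mathcal F_t]=p(T-t,X_t)/\gamma(X_t).$$
This positive continuous martingale, divided by its initial value, is the density process of $P^\star$. The same holds for $\tilde p$ and $P^0$. Therefore
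$$\frac{dP^\star}{dP^0}=\frac{e^\xi}{H_0},\qquad\xi=\log\frac\pi{\tilde\pi}(X_T)\ge0,\qquad H_t=E^0[e^\xi\mid\mathcal F_t].$$

The noising kernel is bounded, so the law of $X_T$ under $P^\star_x$ is at most a constant times $p_0$. By Assumptions 1 and 2, $\operatorname{KL}(P^\star\|P^\gamma)$, $E^\star\xi$ and $\operatorname{KL}(P^\star\|P^0)$ are finite. Then (5) and Gronwall's lemma show that $Z^\star$ and $Z^0$ belong to $L^2(dt\otimes P^\star)$.

Itô's formula, as in [1], shows that
$$\tilde Y_t=\log\tilde p(T-t,X_t)-\frac n2\int_t^T\bar\beta^2ds+\log\int\tilde\pi$$
satisfies $d\tilde Y=\frac12|Z^0|^2dt+Z^0\cdot dW^0$ on $[0,T)$. By continuity of the martingale above, it is continuous at $T$, with value $\log\tilde\pi(X_T)$. Set
$$z^k=Z^k-Z^0,\qquad\hat z^k=\hat Z^k-Z^0,\qquad\hat U^k=\hat Y^k-\tilde Y,$$
and define $U^0=0$ and $U^{k+1}=(1-\alpha)U^k+\alpha\hat U^k$.

**Lemma 1.** *The iteration (2)–(3) is well defined, and $0\le U^k\le\hat U^k\le\log H$. There are continuous nondecreasing adapted processes $C^k$, with $C^k_0=0$, such that*
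$$\rho^k_t:=\frac{dP^k}{dP^0}\Big|_{\mathcal F_t}=\exp(U^k_t-U^k_0-C^k_t),\tag{6}$$
$$\hat U^k_t=E^k\Big[\xi-\tfrac12\int_t^T|z^k|^2ds\,\Big|\,\mathcal F_t\Big]=U^k_t+E^k\big[\xi-U^k_T+C^k_T-C^k_t\mid\mathcal F_t\big].\tag{7}$$

*Proof.* We prove by induction that $0\le U^k\le\log H$ and
$$dU^k=z^k\cdot dW^0-\tfrac12|z^k|^2dt+dC^k.\tag{8}$$
Both are clear for $k=0$. Assume them for $k$.

The stochastic exponential of $\int z^k\cdot dW^0$ equals the right side of (6), and is dominated by the martingale $H$. Hence $Z^k$ is a control, (6) holds, and $P^k\le H_0P^\star$. This domination and (5) give $\xi\in L^1(P^k)$ and $Z^0,Z^k\in L^2(dt\otimes P^k)$. Since
$$d\tilde Y=\tfrac12(|Z^k|^2-|z^k|^2)dt+Z^0\cdot dW^k,$$
the data of (2) are integrable and the first equality in (7) holds.

Under $P^k$, equation (8) reads $dU^k=z^k\cdot dW^k+\frac12|z^k|^2dt+dC^k$. This gives $C^k_T\in L^1(P^k)$ and the second equality in (7). As $U^k_T\le\xi$, we get $\hat U^k\ge U^k$. Jensen's inequality gives
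$$\hat U^k_t=E^k\big[\log(e^\xi\rho^k_t/\rho^k_T)\mid\mathcal F_t\big]\le\log H_t.$$
Finally,
$$d\hat U^k=\hat z^k\cdot dW^0-\tfrac12|\hat z^k|^2dt+\tfrac12|\hat z^k-z^k|^2dt.\tag{9}$$
The convex combination of (8) and (9) is (8) for $k+1$, with
$$dC^{k+1}=(1-\alpha)\,dC^k+\tfrac{\alpha^2}2|\hat z^k-z^k|^2dt.\qquad\square$$

## Appendix B. The scalar iteration

Define smooth functions on $[0,1]$ by $w_0=0$ and $w_{k+1}=(1-\alpha)w_k+\alpha v_k$, where $v_k$ is the unique solution of
$$v_k''+2w_k'v_k'=(w_k')^2,\qquad v_k(0)=0,\quad v_k(1)=K.\tag{10}$$
This is damped quasilinearization [6] of the equation $w''+(w')^2=0$. Put
$$f_k=w_k',\qquad r_k=f_k'+f_k^2,\qquad a_k=f_k(0),\qquad g_k=K-\log(1+a_k).$$
We drop the index $k$ when it is fixed. The correction $\zeta=v'-f$ satisfies
$$\zeta'+2f\zeta=-r,\qquad\int_0^1\zeta\,ds=b:=K-w(1)\ge0.\tag{11}$$

**Lemma 2.** *For all $k$ we have $f_k\ge0$, $f_k'\le0$ and $r_k\ge0$.*

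*Proof.* The case $k=0$ is trivial. Assume the claim for $k$. By (11), $\zeta e^{2w}$ is nonincreasing and $\int\zeta\ge0$, so $\zeta(0)\ge0$.

The function $\chi=v'-f/2$ satisfies $\chi(0)\ge0$ and $\chi'+2f\chi=-f'/2\ge0$. Hence $\chi\ge0$, so $v'\ge0$ and $v''=-2f\chi\le0$. These properties pass to the convex combination $f_{k+1}$. Lastly, (11) gives $r_{k+1}=(1-\alpha)r+\alpha^2\zeta^2\ge0$. $\square$

Integrating $-f^2\le f'\le0$, we obtain for $s\le s'$
$$\frac{f(s)}{1+(s'-s)f(s)}\le f(s')\le f(s).\tag{12}$$
In particular,
$$e^{w(s)}\ge1+as,\qquad1+(1-s)f(s)\ge\frac{1+a}{1+as}.\tag{13}$$

Introduce
$$I(s)=\int_s^1e^{-2(w(s')-w(s))}ds',\qquad\psi(s)=\Big(f(s)+\frac1{1-s}\Big)I(s),$$
$$G(s)=K-w(s)-\log\big(1+(1-s)f(s)\big),\qquad h(s)=\frac1{I(0)}\int_0^se^{-2w}ds'.$$
By (12) and the inequality $1-e^{-y}\ge y/(1+y)$,
$$\frac{1-s}{1+2(1-s)f(s)}\le I(s)\le\frac{1-s}{1+(1-s)f(s)}\le\frac{1+as}{1+a}.\tag{14}$$
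Thus $\frac12\le\psi\le1$. Direct differentiation gives
$$I'=2fI-1,\qquad G'=-\frac{(1-s)r}{1+(1-s)f},\qquad rI=\psi|G'|.\tag{15}$$
So $G$ decreases from $G(0)=g$ to $G(1)=b$, and in particular $g\ge0$.

We also have
$$\frac{(1+a)s}{1+as}\le h(s)\le2(1+a)s.\tag{16}$$
The upper bound follows from $w\ge0$ and (14). For the lower bound, (12) shows that the probability density $h'$ has a nonincreasing ratio to the probability density $(1+a)(1+as)^{-2}$. Its distribution function is therefore the larger of the two.

**Lemma 3.** *We have*
$$e^{g_k-g_{k+1}}=1+\frac{\alpha}{\psi(0)}\Big(b+\int_0^1\psi|G'|\,ds\Big),\tag{17}$$
*and (4) holds.*

*Proof.* By (11) and (15),
$$(\zeta I)'=-\psi|G'|-\zeta.\tag{18}$$
Integrating over $[0,1]$ gives $\zeta(0)I(0)=b+\int\psi|G'|$. Since $a_{k+1}=a+\alpha\zeta(0)$ and $\psi(0)=(1+a)I(0)$, this is (17).

The function $e^w$ is convex because $r\ge0$. Bounding it by its chord on $[s,1]$ gives $I(s)\ge(1-s)e^{w(s)-w(1)}$. Hence $\psi\ge e^{-G}\ge e^{-g}$. Now (4) follows from $b+\int|G'|=g$ and $\max\{\frac12,e^{-g}\}\le\psi\le1$. $\square$

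The next lemma removes the factor-of-two uncertainty in (4).

**Lemma 4.** *If $\alpha=1$ and $K\ge3$, then, uniformly in $k$,*
$$e^{g_k-g_{k+1}}=g_k+O(\log^2K).$$

*Proof.* For $k=0$ we have $w_1(s)=Ks$, so the left side is $1+K$. Let $k\ge1$. Then $b=0$, $w(1)=K$ and $a\ge a_1=K$. We may assume $g>0$.

*Lower bound.* Put $\bar a=1+a_{k-1}$ and $s_1=1/(2\bar a)$. By (10) and Lemma 2, $f'=f_{k-1}^2-2f_{k-1}f\ge-2a\bar a$. Hence $w(s)\ge as(1-\bar as)$. On $[0,s_1]$ the inequality $e^y\le1+ye^y$ then gives
$$e^{-2w(s)}\le e^{-2as}+2a\bar as^2e^{-as}.$$
This interval contributes at most $1/(2a)+4\bar a/a^2$ to $I(0)$. By (14) and $(1+y)e^{-y}\le1/y$, the rest contributes
$$e^{-2w(s_1)}I(s_1)\le e^{-as_1}\frac{1+as_1}{a}\le\frac{2\bar a}{a^2}.$$
Using also $I(0)\le1/a$, we get $\psi(0)\le\frac12+7\bar a/a$.

By (4), $\bar a/a\le2e^{g_k-g_{k-1}}\le4/g$. Therefore $2\psi(0)\le1+56/g$, and (17) yields
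$$e^{g_k-g_{k+1}}\ge\frac g{1+56/g}\ge g-56.$$

*Upper bound.* Since $\psi(0)\ge\frac12$, (17) gives
$$e^{g_k-g_{k+1}}\le1+g+\int_0^1(2\psi-1)|G'|\,ds.$$
We have $|G'|\le f\le1/I$, because $r\le f^2$. Also $0\le2\psi-1=I'+2I/(1-s)$. So the integrand is at most $I'/I+2/(1-s)$. It is also at most $|G'|$. Using the first bound on $[0,s_0]$ and the second on $[s_0,1]$, together with (14), we obtain for every $s_0\in(0,1)$
$$e^{g_k-g_{k+1}}-g\le1+\log\big(2(1+as_0)\big)+2\log\frac1{1-s_0}+G_k(s_0).\tag{19}$$

It remains to choose $s_0$. Let $j=\lceil4\log K\rceil$. By (4), each step multiplies $1+a_i$ by at most $1+2K$.

If $k\le j$, take $s_0=1-1/K$. Concavity gives $w(s_0)\ge K-1$, so $G_k(s_0)\le1$. Also $1+a\le(1+2K)^j$. The right side of (19) is $O(\log^2K)$.

If $k>j$, take $s_0=1/a_{k-j}\le\frac13$. Then $as_0\le2(1+2K)^j$, so it suffices to show that $G_k(s_0)=O(\log K)$.

Consider a step $i\ge k-j$, and let $\Delta=w_{i+1}(s_0)-w_i(s_0)=\int_0^{s_0}\zeta_i$. Integrating (18) over $[s_0,1]$ gives
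$$\zeta_i(s_0)I_i(s_0)\ge\tfrac12G_i(s_0)-\Delta.$$
Since $\zeta_ie^{2w_i}$ is nonincreasing,
$$\Delta\ge\zeta_i(s_0)I_i(s_0)\frac{h_i(s_0)}{1-h_i(s_0)}.$$
Together these give $\Delta\ge\frac12h_i(s_0)G_i(s_0)$. As $a_is_0\ge1$, (16) gives $h_i(s_0)\ge\frac12$. Hence $\Delta\ge\frac14G_i(s_0)$.

By (13) and concavity, for all $i\ge k-j$,
$$\frac1{2s_0}\le1+(1-s_0)f_i(s_0)\le\frac{K+1}{s_0}.$$
The definition of $G$ now yields
$$G_{i+1}(s_0)\le\tfrac34G_i(s_0)+\log(2K+2).$$
After $j$ steps, $G_k(s_0)\le(3/4)^jK+4\log(2K+2)=O(\log K)$. $\square$

## Appendix C. Proofs

**Proof of Theorem 1.** Take $g_k$ and $h_k$ from Appendix B, so that (4) is Lemma 3. Here $\xi=K\mathbf 1_A(X_T)$. Let
$$S_t=P^0(X_T\in A\mid\mathcal F_t),\qquad dS=\sigma\cdot dW^0.$$
Then $S_T\in\{0,1\}$ and $H=1+(e^K-1)S$.

We claim that $U^k=w_k(S)$ and $z^k=f_k(S)\sigma$. This holds for $k=0$. If it holds for $k$, then $dS=f_k(S)|\sigma|^2dt+\sigma\cdot dW^k$. Itô's formula and (10) give
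$$dv_k(S)=\tfrac12|z^k|^2dt+v_k'(S)\sigma\cdot dW^k,\qquad v_k(S_T)=\xi.$$
The stochastic integral is a martingale, because $v_k$ is bounded and $\int|z^k|^2dt$ is integrable. By (7), $\hat U^k=v_k(S)$ and $\hat z^k=v_k'(S)\sigma$. This proves the claim for $k+1$.

(a) Since $h_k''+2f_kh_k'=0$, the process $h_k(S)$ is a bounded $P^k$-martingale. Hence $P^k(X_T\in A)=h_k(S_0)$. The bounds follow from (16), because $Q=e^KS_0/(1-S_0)$ and $1+a_k=e^{K-g_k}$.

(b) Put $V=\log H-U^k$ and $g=g_k$. By Lemma 1 and (13),
$$0\le V\le\log\frac{1+(e^K-1)S}{1+a_kS}\le g.$$
By (6), the density process of $P^k$ with respect to $P^\star$ is $\exp(V_0-V-C^k)$, which is at most $e^g$.

It also follows that $e^{-V}-\int e^{-V}dC^k$ is a local $P^\star$-martingale. Localization gives $E^\star C^k_T\le e^g(E^\star e^{-V_T}-e^{-V_0})$. In addition $V_T\le e^g(1-e^{-V_T})$. Therefore
$$\operatorname{KL}(P^\star\|P^k)=E^\star[V_T+C^k_T]-V_0\le e^g(1-e^{-V_0})-V_0\le e^g-1-g.$$
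Now apply (5).

(c) Integrate $h_k(S_0)\le2e^{K-g_k}S_0$ against $\tilde p(T,\cdot)$. Under this law, $S_0$ has mean $\tilde p_0(A)\le e^{-K}p_0(A)/p_0(A^c)$. Next, (b) gives $\operatorname{TV}(P^k_x,P^\star_x)\le1-e^{-g_k}\le g_k$, which we integrate against $p(T,\cdot)$. Replacing each initial law by $\gamma$ costs the corresponding term $\iota$. $\square$

**Proof of Theorem 2.** Write $d_k=g_k-g_{k+1}$.

(a) By (4), $d_k\ge\log\frac76>\frac17$ for $k<k_\star$. By Lemma 4, choose $D\ge100$ with $D=O(\log^2K)$ such that $d_k\le D$ and $|e^{d_k}-g_k|\le D$ for all $k$.

Suppose that $g_k\ge2D$ and $y\in[g_{k+1},g_k]$. Then $e^{d_k}/y\in[\frac12,3]$ and $|e^{d_k}-y|\le2D$. Hence $d_k\asymp\log y$ and $d_k=\log y+O(D/y)$. It follows that
$$1=\int_{g_{k+1}}^{g_k}\frac{dy}{d_k}=\int_{g_{k+1}}^{g_k}\frac{dy}{\log y}+O\Big(D\int_{g_{k+1}}^{g_k}\frac{dy}{y\log^2y}\Big).$$
Sum over these $k$. Since $\int_2^\infty dy/(y\log^2y)<\infty$, the sequence falls below $2D$ after $\operatorname{li}(K)+O(D)$ steps. At most $14D+1$ further steps bring it to $\frac13$. This proves the formula for $k_\star$.

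For $1\le i\le k_\star$ we have $g_{k_\star-i}\ge i/7$, so $e^{d_{k_\star-i}}\ge i/14$ by (4). Multiplying gives $e^{g_{k_\star-j}}\ge j!/14^j$. Finally, (4) gives
$$g_{k+1}\le g_k-\log(1+g_ke^{-g_k})\le\tfrac32g_k^2.$$
Since $\frac32g_{k_\star}\le\frac12$, we get $\frac32g_{k_\star+j}\le2^{-2^j}$.

(b) The lower bound follows from $d_k\le\log(1+2\alpha K)$. For the upper bound put $K'=K/\log^2K$, and count the steps before $k_\star$ in three ranges.

- At most $1+K/\log(1+\alpha K'/2)$ steps have $g_k\ge K'$. This is $(1+o(1))K/((1-\kappa)\log K)$.
- When $1/\alpha\le g_k<K'$, we have $d_k\ge\log\frac32$. There are $O(K')$ such steps.
- When $g_k<1/\alpha$, we have $d_k\ge\alpha g_k/3$. There are $O(K^\kappa\log K)$ such steps.

The last two counts are $o(K/\log K)$.

(c) For $y\le g_k$, (4) and concavity of the logarithm give $d_k\ge\frac12\log(1+\alpha y)$. Each interval $[g_{k+1},g_k]$ with $k\le k_\star-2$ thus contributes at least $\frac12$ to $\Psi$. This is the upper bound.

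For the lower bound, note that $\max\{\frac13,g-\log(1+2g)\}\ge g/6$ for all $g\ge0$. Hence $y\ge\max\{\frac13,g_{k+1}\}$ implies $g_k\le6y$, and so $d_k\le12\log(1+\alpha y)$. Each step contributes at most $12$ to $\Psi$. $\square$

**Proof of Theorem 3.** Fix $K$ and $\alpha$. It suffices to cons a sequence of problems whose relative overlap $\omega$ tends to zero; the dimension and the schedule may vary. Start both iterations from $X_0\sim\tilde p(T,\cdot)$. They share the law $P^0$, under which all limits below are taken. Primes refer to $\pi'$.

Both $\xi$ and $\xi'=K\mathbf 1_A(X_T)$ lie in $[0,K]$. Treating $A$ and $A^c$ separately gives
$$|\xi-\xi'|\le e^K\frac{\min(\pi_1,\pi_2)}{\max(\pi_1,\pi_2)}(X_T),\qquad\text{so}\qquad E^0|\xi-\xi'|\le2e^{2K}\omega.$$
In particular $\operatorname{TV}(p_0,p_0')\to0$.

Apply Itô's formula to $e^{2U^k}$ and $e^{2\hat U^k}$, using (8) and (9). For $z=z^k$ or $z=\hat z^k$, and for their primed versions, this gives $E^0[\int_t^T|z|^2ds\mid\mathcal F_t]\le e^{2K}$. Consequently
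$$E^0\Big(\int_0^T|z|^2dt\Big)^2=2E^0\int_0^T|z_t|^2\int_t^T|z_s|^2ds\,dt\le2e^{4K}.\tag{20}$$

We prove by induction that $E^0\int|z^k-z'^k|^2dt\to0$. This is trivial for $k=0$. Assume it for $k$ and drop the index. Then $\sup_t|\log\rho_t-\log\rho'_t|\to0$ in probability, $\sup_t|\log\rho_t|$ is bounded in probability, and $\rho,\rho'\le e^K$.

With $\Xi=\xi-\frac12\int_0^T|z|^2dt$, formula (7) reads
$$\hat U_t=\tfrac12\int_0^t|z|^2ds+\rho_t^{-1}E^0[\rho_T\Xi\mid\mathcal F_t].$$
By (20), $\rho_T\Xi$ and $\rho_T'\Xi'$ are bounded in $L^2$. Their difference tends to zero in probability, hence in $L^1$. Doob's inequality gives $\sup_t|\hat U_t-\hat U'_t|\to0$ in probability, and then in $L^2$ by boundedness.

By (9) and (20), the drifts of $\hat U$ and $\hat U'$ have total variation bounded in $L^2$. Itô's formula for $(\hat U-\hat U')^2$ and the Cauchy–Schwarz inequality therefore give $E^0\int|\hat z-\hat z'|^2dt\to0$. This completes the induction.

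It follows that $E^0|\rho^k_T-\rho'^k_T|\to0$ for each $k$. Changing the two initial laws to $\gamma$ costs $2\iota(\tilde p_0)$. $\square$

**Proof of Theorem 4.** (a) Let $M_t=E^0[\min(e^\xi,e^K)\mid\mathcal F_t]$ and $N^k=Me^{-U^k}$. We show by induction that
$$N^k\le n_k:=1+e^{K-\alpha k}.$$
This holds for $k=0$. Assume it for $k$. By (6), $N^ke^{C^k}$ is a $P^k$-martingale. Since $N^k$ is bounded and $C^k_T$ is integrable,
$$N^k_t=E^k\Big[N^k_T+\int_t^TN^k\,dC^k\,\Big|\,\mathcal F_t\Big].$$
From $N^k_T\le e^{\xi-U^k_T}$ we get
$$N^k_T-1\le N^k_T(1-e^{U^k_T-\xi})\le n_k(\xi-U^k_T).$$
Then (7) gives $N^k\le1+n_k(\hat U^k-U^k)$. Therefore
$$N^{k+1}\le N^ke^{-\alpha(N^k-1)/n_k}\le n_ke^{-\alpha}e^{\alpha/n_k}\le1+e^{-\alpha}(n_k-1)=n_{k+1}.$$
The second inequality holds because $ye^{-\alpha y/n_k}$ increases on $[0,n_k]$. The third follows from convexity of the exponential.

By (6), $dP^k/dP^\star\le H_0e^{-U^k_0}\le n_kH_0/M_0$. Also $M_0/H_0\ge P^\star(\xi\le K)$. Thus
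$$\operatorname{TV}(P^k,P^\star)\le1-\frac{P^\star(\xi\le K)}{n_k}\le e^{K-\alpha k}+P^\star(\xi>K).$$
Integrate against $p(T,\cdot)$ and use Remark 1.

(b) Put
$$\Lambda=\log\frac1{\lambda\delta}\ge0,\qquad\Gamma=e(\Lambda+1),\qquad m_t=E^0[\xi+e^{\xi-\Lambda}\mid\mathcal F_t].$$
We show by induction that $U^k\le\Gamma^km$, the case $k=0$ being trivial. Fix $t$ and let $\tau=\inf\{s\ge t:\Gamma^km_s\ge1\}\wedge T$. If $\Gamma^km_\tau\ge1$, then
$$\hat U^k_\tau\le\log H_\tau\le\Lambda+e^{-\Lambda}H_\tau\le(\Lambda+1)\Gamma^km_\tau.$$
Otherwise $\tau=T$, and the same bound holds because $\hat U^k_T=\xi\le m_T$.

On $\{\tau>t\}$ the induction hypothesis gives $U^k_\tau\le1$. So (6) yields $\rho^k_\tau/\rho^k_t\le e$ in all cases. By (7), $\hat U^k$ is a $P^k$-submartingale. Hence
$$U^{k+1}_t\le\hat U^k_t\le e\,E^0[\hat U^k_\tau\mid\mathcal F_t]\le\Gamma^{k+1}m_t,$$
which completes the induction.

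Let $F=\{\sup_t\Gamma^km_t\ge1\}$. The same stopping argument at $t=0$ and Doob's inequality give $P^k(F)\le eP^0(F)\le e\Gamma^km_0$. Off $F$ we have $\xi<1$, so $\rho^k_T\le e^\xi\le1+2\xi$. Consequently
$$\operatorname{TV}(P^k,P^0)=E^0(\rho^k_T-1)^+\le P^k(F)+2E^0\xi\le5\Gamma^km_0.$$
When $X_0\sim\tilde p(T,\cdot)$, the mean of $m_0$ is at most $\delta+e^{-\Lambda}/\lambda=2\delta$. Remark 1 finishes the proof. $\square$
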